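# A Short Proof of Asymptotic Normality for the Double Kernel Test of Non-Nested Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof that the double kernel J-test of Delgado, Li and Stengos is asymptotically standard normal under the null hypothesis, and that its variance estimator is consistent. The kernel and bandwidth conditions are the original ones, and smoothness is understood in the sense of Robinson (1988). Two tacit conditions, a finite error variance and a positive limiting variance, are made explicit. The second smoothing is treated as a bounded matrix, so no moment of a double kernel sum has to be expanded.

## 1 Introduction

This paper simplifies the asymptotic theory of a non-parametric test for choosing between two sets of regressors. The test is due to Delgado, Li and Stengos, henceforth DLS. It descends from the J-test of Davidson and MacKinnon (1981) through Delgado and Stengos (1994). For other approaches to the choice of regressors, see Fan and Li (1996), Lavergne and Vuong (1996) and Lapenta and Lavergne (2023).

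The DLS statistic smooths the response on one set of regressors and then smooths the fitted values on the other. The original derivation of its null distribution, the only one I know, expands it into twenty-seven terms. These are bounded through eight propositions, which rest on case analyses of fourfold sums and on results from Robinson (1988) and Fan, Li and Stengos (1992). Consistency of the variance estimator under the null is stated there without proof.

The proof below has three remainder terms. It rests on two facts: the entries of the first smoothing matrix are $o(n^{-1/2})$, and the absolute row and column sums of the second are $O_p(1)$. The second smoothing therefore preserves both the size of those entries and the order of the mean squared error. One conditional variance calculation then removes two of the remainders, and the Cauchy–Schwarz inequality removes the third. The same steps handle the variance estimator.

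The tools are borrowed. The expansion of a product of residuals is familiar from Robinson (1988). The closest argument is that of Shah and Peters (2020, Theorem 6), whose variance-weighted prediction errors correspond to the weighted norm used here. Their theorem assumes conditional independence and does not allow a regressor fitted to the same responses. Lundborg et al. (2022) accommodate a fitted regressor by splitting the sample. For smoother-matrix algebra see Speckman (1988), and for conditional linear and quadratic forms see Cattaneo, Jansson and Newey (2018). The matrix bound is Schur's test.

Section 2 states the results and Section 3 compares the assumptions with those of DLS. Appendix A contains the proofs, and Appendix B proves the facts about single kernel estimators that they use.

## 2 The Statistic and Its Limiting Distribution

Let $(x_i,z_i,y_i)$, $i=1,\dots,n$, be independent copies of $(x,z,y)\in\mathbb R^p\times\mathbb R^q\times\mathbb R$, where $x$ and $z$ have densities $f$ and $f_a$. Put
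$$m=E(y|x),\quad u=y-m,\quad g=E(y|z),\quad \gamma=gf_a,\quad \xi=E(\gamma|x),\quad v=\gamma-\xi .$$
The null hypothesis is $H_0: E(u|x,z)=0$. Under it, $E(m|z)=g$.

The same letter denotes a variable and the vector of its $n$ sample values, and vectors are multiplied entry by entry. Let $K$ and $\bar K$ be product kernels built from $k$ and $\bar k$, with bandwidths $a$ and $b$. Define matrices with zero diagonals by
$$P_{ij}=\frac{K((x_i-x_j)/a)}{(n-1)a^p},\qquad Q_{ij}=\frac{\bar K((z_i-z_j)/b)}{(n-1)b^q}\qquad(i\ne j).$$
Then $\hat f_i=\sum_jP_{ij}$ estimates $f(x_i)$, and $Qy$ estimates $\gamma$. The matrix $L=\operatorname{diag}(\hat f)-P$ forms density-weighted residuals on $x$. The DLS statistic $J_n$ is given by
$$T=(LQy)(Ly),\qquad I_n=\frac1n\sum_iT_i,\qquad \hat\sigma_0^2=\frac1n\sum_iT_i^2,\qquad J_n=\frac{\sqrt n\,I_n}{\hat\sigma_0}. \tag{1}$$

The assumptions use two classes from Robinson (1988). Throughout, $C$ is a generic constant. An even function $k$ belongs to $\mathcal K_l$ if $\int t^jk(t)\,dt=\delta_{0j}$ for $0\le j<l$, and $|k(t)|\le C/(1+|t|^{l+1+\delta})$ for some $\delta>0$.

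A function $\phi$ of $x$ belongs to $\mathcal G_l^\alpha$ if, for some $\rho>0$ and all $x$,
$$|\phi(x+t)-\pi_x(t)|\le D(x)|t|^l\qquad(|t|\le\rho). \tag{2}$$
Here $\pi_x$ is a polynomial of degree less than $l$ with coefficients bounded by $D(x)$, and $ED(x)^\alpha<\infty$. For $\alpha=\infty$, $D$ is bounded. Functions of $z$ are treated likewise.

**(A1)** For integers $\nu,\mu\ge2$: $f\in\mathcal G_\nu^\infty$, $f_a\in\mathcal G_\mu^\infty$, $m,\xi\in\mathcal G_\nu^2$ and $g\in\mathcal G_\mu^3$. Also $Eu^2<\infty$.

**(A2)** $k\in\mathcal K_\nu$ and $\bar k\in\mathcal K_\mu$. The bandwidths satisfy $na^{2p}\to\infty$, $nb^{2q}\to\infty$, $na^{4\nu}\to0$ and $nb^{4\mu}\to0$.

Assumption (A2) is that of DLS. It forces $q<2\mu$, and it gives
$$\max_{i,j}|P_{ij}|=o(n^{-1/2}),\qquad a^{2\nu}+(na^p)^{-1}=o(n^{-1/2}), \tag{3}$$
with the corresponding bounds for $Q$ and $b$.

**Theorem 1.** *Let (A1), (A2) and $H_0$ hold. Then $\sigma_0^2=E(f^4u^2v^2)$ is finite,*
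$$\sqrt n\,I_n\xrightarrow{d}N(0,\sigma_0^2)\qquad\text{and}\qquad\hat\sigma_0^2\xrightarrow{p}\sigma_0^2 .$$
*In particular, $J_n\xrightarrow{d}N(0,1)$ if $\sigma_0^2>0$.*

The variance printed in the DLS theorem has $g$ in place of $\gamma$. The one above is the variance of the leading term in their proof.

The same estimates give a result on power.

**Theorem 2.** *Let (A1) and (A2) hold, and suppose $I=E(f^2uv)\ne0$. Then $|J_n|\to\infty$ in probability.*

DLS take $I\ne0$ to follow from the alternative $E(y|x,z)=g(z)$, but it does not. If $x$ and $z$ are independent standard normals and $g=f_a+\theta$, then $I=E(f^2)\{\operatorname{Cov}(f_a^2,f_a)+\theta\operatorname{Var}(f_a)\}$, which vanishes for one value of $\theta$.

## 3 Comparison of the Assumptions

Nothing in this section is needed for the proof of Theorem 1.

**Smoothness.** DLS describe $\mathcal G_l^\alpha$ briefly, through an envelope for a function and its derivatives, and then quote Robinson's bias lemmas for it. I therefore use Robinson's class. By Taylor's theorem, (2) holds whenever the envelope at $x$ bounds the function and its derivatives up to order $l$ on a ball of fixed radius around $x$.

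**Moment exponents.** The superscripts in the original (A1) are illegible in my copy. The customary values are $\infty$ for the densities and 4 for the regression functions, and (A1) above asks for less. It also omits the DLS condition that $E(u^2|x)f(x)$ be bounded. In case the exponent 2 was intended for $g$, Appendix A also proves the following.

**Remark.** *Theorem 1 remains true with $g\in\mathcal G_\mu^2$, provided $f^2E(u^2|x,z)$ is bounded.*

DLS use this bound in their Proposition 3, where they remove the factor $u_1^2f_1^2$ from an expectation involving $z_1$. I make no claim for $g\in\mathcal G_\mu^2$ without it.

**Finite error variance.** DLS do not list $Eu^2<\infty$, although their Propositions 5 and 6 take second moments of $Qu$. The following example shows that their theorem is false if the condition is simply left out.

Let $p=q=1$, $\nu=\mu=2$ and $a=b=n^{-2/5}$, and let both kernels be the indicator of $[-\frac12,\frac12]$. Take $x,z,\epsilon$ independent, with $f(x)\propto(1+x^2)^{-5/4}$, $z$ standard normal and $\epsilon$ a fair sign. Set $y=1+\epsilon f(x)^{-1/2}$. Then $E|y|<\infty$, $E(u^2|x)f=1$ and $0<\sigma_0^2<\infty$. Every assumption of Theorem 1 holds except $Eu^2<\infty$. Orders of magnitude below are in probability.

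Let $j$ maximize $|x_j|$, so that $u_j^2$ has exact order $n^{5/3}$. On $\{|x_1|\le1\}$, Chebyshev's inequality gives $\hat f_1\to f_1$ and $(Ly)_1\to f_1u_1$ in probability. Hence, for a small fixed $\eta>0$, the set
$$G=\{i:|x_i|\le1,\ \hat f_i\ge\eta,\ |(Ly)_i|\ge\eta\}$$
has size of exact order $n$.

Let $S=\{i\ne j:|z_i-z_j|\le b/2\}$. Given $z_j$ and all the $x_i$ and $\epsilon_i$, indices enter $S$ independently with a probability $\pi$ of exact order $b$. For $i\in S$,
$$(n-1)b\,(LQ)_{ij}=\hat f_i-\sum_{l\in S}P_{il}.$$
By Markov's inequality, the conditional mean number of $i\in G\cap S$ for which this sum exceeds $\hat f_i/2$ is at most $2n\pi^2$. So the number of $i\in G$ with $(LQ)_{ij}\ge\eta/(2nb)$ is at least of order $nb$.

Reversing $\epsilon_j$ preserves the law of the sample. Once $|x_j|>2$, it changes $T_i$, $i\in G$, by $-2u_j(LQ)_{ij}(Ly)_i$. The sum of squared changes is therefore at least of order $n^{5/3}/(nb)=n^{16/15}$. It follows that $\hat\sigma_0^2$ is not bounded in probability.

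## Appendix A

Put $d=\hat f-f$ and $\tau=E(u^2|x,z)$. For an $n$-vector $h$, write
$$\|h\|^2=\sum_ih_i^2,\qquad\|h\|_\tau^2=\sum_i\Big(1+\frac{\tau_i}{\sqrt n}\Big)h_i^2 .$$
Call a random vector $h$

- *small* if $\|h\|^2=o_p(\sqrt n)$;
- *$\tau$-small* if $\|h\|_\tau^2=o_p(\sqrt n)$, that is, if it is small and $\sum_i\tau_ih_i^2=o_p(n)$;
- *negligible* if $\sum_ih_i$ and $\|h\|$ are both $o_p(\sqrt n)$.

Each property is preserved under addition. Any $h$ with $\sum_i|h_i|=o_p(\sqrt n)$ is negligible.

### Proof of Theorem 1

By Lemma B.2, $\gamma$ is bounded, and hence so are $\xi$ and $v$. The variables $f_i^2u_iv_i$ are thus i.i.d. with mean zero and finite variance $\sigma_0^2$. It is enough to show that $T-f^2uv$ is negligible. Indeed, we then have
$$\sqrt n\,I_n=n^{-1/2}\sum_if_i^2u_iv_i+o_p(1),\qquad\hat\sigma_0=n^{-1/2}\|f^2uv\|+o_p(1),$$
and the central limit theorem and the law of large numbers apply.

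Substituting $y=m+u$ and $Lh=(f+d)h-Ph$ gives
$$
\begin{aligned}
LQy&=fv+r, & r&=c+LQu, & c&=\gamma d-(P\gamma-\xi f)+L(Qm-\gamma),\\
Ly&=\hat fu+s, & s&=Lm-Pu, & Lm&=md-(Pm-mf).
\end{aligned}
$$
By Lemma B.3, the vectors $d$, $P\gamma-\xi f$, $Qm-\gamma$ and $Qu$ are $\tau$-small, while $md$, $Pm-mf$ and $Pu$ are small. Proposition 1 below shows that $L$ preserves $\tau$-smallness. So $c$ is $\tau$-small, and $r$, $Lm$ and $s$ are small.

Multiplying the two factors,
$$T-f^2uv=u\,(fvd+\hat fc+\hat f\,LQu)+fv\,(Lm-Pu)+rs. \tag{A.1}$$
The last term is negligible because $\sum_i|r_is_i|\le\|r\|\,\|s\|=o_p(\sqrt n)$. The other two are negligible by Proposition 2 below:

- For the first, take $\zeta=(x,z)$, $w=u$, $h=fvd+\hat fc$ and $B=\operatorname{diag}(\hat f)LQ$. Here $\omega=\tau$. By Proposition 1, $h$ is $\tau$-small and $\max|B_{ij}|=o_p(n^{-1/2})$.
- For the second, take $\zeta=x$, $w=fv$, $h=Lm$ and $B=-P$. Here $\omega$ is bounded, $h$ is small, and (3) bounds $B$.

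It remains to prove the two propositions.

**Proposition 1.** *Under (A1) and (A2), $\max_i|\hat f_i|=O_p(1)$ and $\max_{i,j}|(LQ)_{ij}|=o_p(n^{-1/2})$. If $h$ is $\tau$-small, so is $Lh$.*

*Proof.* By Lemma B.4, $M=\max_i\sum_j|P_{ij}|=O_p(1)$. The first two claims follow from $|\hat f_i|\le M$, $|(LQ)_{ij}|\le2M\max_l|Q_{lj}|$ and (3).

By the Cauchy–Schwarz inequality, $(Ph)_i^2\le M\sum_j|P_{ij}|h_j^2$. Since $P$ is symmetric and $|P_{ij}|\le n^{-1/2}$ for large $n$,
$$\|Ph\|_\tau^2\le M\sum_jh_j^2\sum_i|P_{ij}|\Big(1+\frac{\tau_i}{\sqrt n}\Big)\le M\Big(M+\frac1n\sum_i\tau_i\Big)\|h\|^2=O_p(1)\|h\|^2 .$$
Finally, $\|\hat fh\|_\tau\le M\|h\|_\tau$. ∎

**Proposition 2.** *Suppose $H_0$ holds and $Eu^2<\infty$. Let $\zeta$ be $x$ or $(x,z)$. Let $w$ be a square-integrable function of $(x,z,y)$ with $E(w|\zeta)=0$, and put $\omega=E(w^2|\zeta)$. Let the vector $h$ and the matrix $B$ depend only on $\zeta_1,\dots,\zeta_n$, with*
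$$\sum_i\omega_ih_i^2=o_p(n),\qquad\kappa:=\max_{i,j}|B_{ij}|=o_p(n^{-1/2}).$$
*Then $w(h+Bu)$ is negligible.*

*Proof.* The diagonal of $B$ contributes a vector whose absolute sum is at most $\kappa\sum_i|w_iu_i|=o_p(\sqrt n)$. So assume $B_{ii}=0$.

Given $\zeta_1,\dots,\zeta_n$, the pairs $(w_i,u_i)$ are independent and centered. The $w_i$ are therefore orthogonal. Two products $w_iu_j$ and $w_{i'}u_{j'}$, with $i\ne j$ and $i'\ne j'$, are orthogonal unless $\{i,j\}=\{i',j'\}$, because otherwise some index occurs exactly once.

For $R=wh$, the conditional means of $(\sum_iR_i)^2$ and $\|R\|^2$ thus both equal $\sum_i\omega_ih_i^2=o_p(n)$. For $R=w(Bu)$, both are at most
$$2\kappa^2\sum_i\omega_i\sum_jE(u_j^2|\zeta_j)=o_p(n^{-1})\,O_p(n^2)=o_p(n).$$
The conditional Markov inequality shows that both vectors are negligible. ∎

This completes the proof of Theorem 1.

### Proof of the Remark

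Lemma B.2 now gives $\gamma^4=(g^2f_a)(g^2f_a^3)\le Cg^2$. Hence $Ev^4<\infty$ and $\sigma_0^2\le CEv^2<\infty$. The proof of Proposition 1, with $\tau$ replaced by zero, shows that $L$ preserves smallness. So $c$, $r$, $Lm$ and $s$ are still small, and only the condition $\sum_i\omega_ih_i^2=o_p(n)$ needs a new check.

For the first term of (A.1), $f^2\tau\le C$ gives
$$\sum_i\tau_i(f_iv_id_i)^2\le C\|vd\|^2,\qquad\sum_i\tau_i\hat f_i^2c_i^2\le\big(C+2\|\tau^{1/2}d\|^2\big)\|c\|^2 .$$
Both are $o_p(n)$ by Lemma B.3(i). For the second term, $\max_i\omega_i\le\|\omega\|=O_p(\sqrt n)$ and $Lm$ is small. ∎

### Proof of Theorem 2

Neither Proposition 1 nor Appendix B uses $H_0$. They show that
$$LQy-fv=\gamma d-(P\gamma-\xi f)+L(Qy-\gamma)\quad\text{and}\quad Ly-fu=yd-(Py-mf)$$
are small. By the Cauchy–Schwarz inequality, $\sum_i|T_i-f_i^2u_iv_i|=o_p(n)$. Hence $I_n\xrightarrow{p}I\neq0$ and $\|T\|=o_p(n)$, so $|J_n|=n|I_n|/\|T\|$ diverges in probability. ∎

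## Appendix B

Assume (A1) and (A2), and let $E_1$ denote expectation given the first observation. Lemmas B.1 and B.3 are the usual bias and variance bounds, as in Robinson (1988). They hold equally with $(z,f_a,\bar K,Q,q,b,\mu)$ in place of $(x,f,K,P,p,a,\nu)$. Lemma B.2 uses a standard interpolation argument, and Lemma B.4 is a Chernoff bound.

**Lemma B.1.** *For $\phi\in\mathcal G_\nu^2$ and any $a>0$, put $\psi=\phi f$ and $\beta(x)=\int K(t)\psi(x+at)\,dt-\psi(x)$. Then $E\beta(x)^2\le Ca^{2\nu}$. If $\phi=1$, then $\sup|\beta|\le Ca^\nu$.*

*Proof.* Multiplying the expansions of $\phi$ and $f$ shows that $\psi\in\mathcal G_\nu^2$. Let $\pi_x$ be its polynomial in (2), so that $\pi_x(0)=\psi(x)$, and put $\Delta(x,t)=\psi(x+t)-\pi_x(t)$. Then
$$E\Delta(x,t)^2\le C|t|^{2\nu}\quad\text{for all }t .$$
For $|t|\le\rho$ this follows from (2). For $|t|>\rho$, use $|\pi_x(t)|\le CD(x)|t|^\nu$ and $E\psi(x+t)^2\le(\sup f)^2E\phi^2$.

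The moment conditions on the kernel give $\beta(x)=\int K(t)\Delta(x,at)\,dt$. Since $\int|K(t)||t|^\nu dt<\infty$, Minkowski's inequality proves the first claim. For $\phi=1$ the same argument works in the supremum norm. ∎

**Lemma B.2.** *If $g\in\mathcal G_\mu^\alpha$ with $\alpha<\infty$, then $|g|^\alpha f_a^3$ is bounded. In particular, $\gamma$ is bounded when $\alpha=3$.*

*Proof.* Fix $z_0$ with $f_a(z_0)>0$, and let $\Pi=\operatorname{Prob}(|z-z_0|\le\rho)$. On this event, (2) gives $|g(z_0)|\le CD(z)$. Hence $|g(z_0)|^\alpha\Pi\le C$.

Apply Lemma B.1 to $f_a$ with an arbitrary bandwidth $\lambda>0$, and split the integral at $|\lambda t|=\rho$:
$$f_a(z_0)\le\int|\bar K(t)|f_a(z_0+\lambda t)\,dt+C\lambda^\mu\le C'(\lambda^{-q}\Pi+\lambda^\mu).$$
The constants do not depend on $z_0$ or $\lambda$. Choosing $C'\lambda^\mu=f_a(z_0)/2$ gives $f_a(z_0)^{1+q/\mu}\le C\Pi$. As $q<2\mu$ and $f_a$ is bounded, $f_a(z_0)^3\le C\Pi$. ∎

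**Lemma B.3.** *Let $A$ be a square-integrable function of $(x,z,y)$.*

*(i) The vector $Ad$ is small.*

*(ii) If $\phi=E(A|x)\in\mathcal G_\nu^2$, then $e=PA-\phi f$ is small. If also $\phi f$ is bounded, then $e$ is $\tau$-small.*

*Proof.* Begin with (ii). Given the first observation, $(PA)_1$ is an average of $n-1$ i.i.d. terms with mean $\phi_1f_1+\beta(x_1)$. Thus
$$E_1e_1^2\le\beta(x_1)^2+V,\qquad V=\frac{E_1\{K((x_1-x_2)/a)^2A_2^2\}}{(n-1)a^{2p}} .$$
For every $x'$ we have $\int K((x-x')/a)^2f(x)\,dx\le Ca^p$. Integrating over $x_1$ first gives $EV\le C/(na^p)$. By Lemma B.1 and (3), $Ee_1^2=o(n^{-1/2})$, so $e$ is small by Markov's inequality.

If $\phi f$ is bounded, so is $\beta$. Moreover $V\le C/(na^{2p})\le C$. So $E_1e_1^2$ is uniformly bounded and tends to zero in probability. Dominated convergence gives $E(\tau_1e_1^2)\to0$, and $e$ is $\tau$-small.

For $A=1$ we have $e=d$, and the bounds $|\beta|\le Ca^\nu$ and $V\le C/(na^p)$ hold uniformly. For general $A$ it follows that $E(A_1^2d_1^2)=E(A_1^2E_1d_1^2)=o(n^{-1/2})$, which proves (i). ∎

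**Lemma B.4.** $M=\max_i\sum_j|P_{ij}|=O_p(1)$.

*Proof.* Given $x_1$, the variables $\sqrt n|P_{1j}|$, $j\ge2$, are independent. They lie in $[0,1]$ for large $n$, and their means sum to at most $C_0\sqrt n$, where $C_0=\sup f\int|K|$. Since $e^t\le1+2t$ on $[0,1]$,
$$E\exp\Big(\sqrt n\sum_j|P_{1j}|\Big)\le\exp(2C_0\sqrt n).$$
Therefore $\operatorname{Prob}(M>2C_0+1)\le ne^{-\sqrt n}\to0$. ∎

## References

Cattaneo, M. D., M. Jansson and W. K. Newey (2018). Alternative asymptotics and the partially linear model with many regressors. *Econometric Theory* 34, 277–301.

Davidson, R. and J. G. MacKinnon (1981). Several tests for model specification in the presence of alternative hypotheses. *Econometrica* 49, 781–793.

Delgado, M. A., Q. Li and T. Stengos. Nonparametric specification testing of non-nested econometric models. Working paper. (My copy has no title page, so the authors and title are given from memory.)

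Delgado, M. A. and T. Stengos (1994). Semiparametric specification testing of non-nested econometric models. *Review of Economic Studies* 61, 291–303.

Fan, Y. and Q. Li (1996). Consistent model specification tests: omitted variables and semiparametric functional forms. *Econometrica* 64, 865–890.

Fan, Y., Q. Li and T. Stengos (1992). As cited in DLS.

Lapenta, E. and P. Lavergne (2023). Encompassing tests for nonparametric regressions. arXiv:2203.06685.

Lavergne, P. and Q. H. Vuong (1996). Nonparametric selection of regressors: the nonnested case. *Econometrica* 64, 207–219.

Lundborg, A. R., I. Kim, R. D. Shah and R. J. Samworth (2022). The projected covariance measure for assumption-lean variable significance testing. arXiv:2211.02039.

Robinson, P. M. (1988). Root-N-consistent semiparametric regression. *Econometrica* 56, 931–954.

Shah, R. D. and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48, 1514–1538.

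Speckman, P. (1988). Kernel smoothing in partial linear models. *Journal of the Royal Statistical Society, Series B* 50, 413–436.
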